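# High confidence inference on the probability of benefit from treatment: a short proof by comparing volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz and Madrid Padilla (2022) give finite-sample margins of error for estimated bounds on the probability an individual benefits from treatment (PIBT). Their proof quotes the Dvoretzky–Kiefer–Wolfowitz–Massart (DKWM) inequality for randomized experiments, and empirical process theory for observational studies with known propensity scores. We prove their main result without quoting either. Comparing volumes in a cube and minimizing one convex function gives the experimental margin with its exact constant. Averaging over the level sets of the weights then gives the observational margin, with a factor $\log^{1/2} n$ removed. The printed observational margin contains a duplicated factor $n^{-1/2}$. We show that this printed version is false, and we prove a stronger form of the version their argument derives.

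## 1 Introduction

### 1.1 Motivation

Let individual $i$ have covariates $X_i$, a binary treatment $W_i$, and real-valued potential outcomes $Y_i(0)$ and $Y_i(1)$. For a threshold $\delta$, PIBT is the probability that
$$Y_i(1)-Y_i(0)>\delta .$$
Since only one potential outcome is seen, PIBT is generally not identified. It does lie between the bounds of Makarov (1982), which can be estimated. The main result of Ruiz and Madrid Padilla (2022, Proposition 2.2), henceforth RMP, controls the error of the estimated bounds at all thresholds at once.

Passing from the bounds to cumulative distribution functions (CDFs) is easy. The difficulty lies in the uniform deviation of the estimated CDFs. Indeed, RMP's result implies a Dvoretzky–Kiefer–Wolfowitz inequality with the optimal exponent (Appendix B.2), so quoting the DKWM inequality leaves out the hardest step. Our aim is a proof that is short with this step included.

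### 1.2 Overview of our contributions

The proof, given in Appendix C, rests on three observations.

1. **Enlarge the cube.** Sort the samples in $[0,1]^m$ with a large deviation according to where the deviation last occurs. Enlarging the cube to $[-\lambda,1]^m$ multiplies the volume of each class by an explicit factor. The enlarged classes are disjoint, so they must fit in the enlarged cube.
2. **Prescribe the minimizer.** We need one $\lambda$ that makes all these factors large, but we do not need the best one. We write down the $\lambda$ that places the minimum of a convex function at the point where Hoeffding's lemma gives the required exponent.
3. **Average over level sets.** A weight in $[0,1]$ is an average of weights in $\{0,1\}$. The observational case therefore follows from the experimental one by Jensen's inequality.

We use no martingale theory, minimax or fixed-point argument, Stirling estimate, symmetrization, or concentration theorem for suprema.

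#### 1.2.1 Existing work: uniform deviations of empirical CDFs

Fan and Park (2010) study plug-in estimators of the Makarov bounds asymptotically. The finite-sample reduction to CDFs is RMP's, and we keep it. For experiments, RMP then invoke Dvoretzky et al. (1956) and Massart (1990), as does Fava (2024) for covariate-adjusted bounds. For observational data, RMP combine symmetrization, a Rademacher complexity bound and a functional Hoeffding inequality. Huang et al. (2021) also use symmetrization, and obtain a bound for clipped weighted CDFs with no $\log n$ factor. The radius in our Lemma C.3 is less than a third of their $w_{\max}\{8\log(4/\beta)/n\}^{1/2}$, where $w_{\max}$ bounds the weights.

Massart's proof is long. Reeve (2024) gives a much shorter one, which also yields local refinements that we do not pursue. He applies Doob's inequality to the reverse martingale $(1+\lambda)^{-m}(1+\lambda/t)^{N(t)}$, where $N(t)$ counts the observations up to $t$. He then finds $\lambda$ as part of a saddle point, using an implicit function theorem and a fixed-point argument, and finishes with a Pinsker-type inequality.

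Our debts are as follows. Inequality (5) below is what stopping Reeve's martingale would give, and the convexity in Lemma C.1 corresponds to a concavity property in his proof. Splitting at an extreme crossing is classical and underlies the exact formula of Smirnov (1944) and Birnbaum and Tingey (1951). The Taylor estimate in Lemma C.1 is Hoeffding's (1963). The hinge function in Lemma C.3 is a device attributed to Kemperman (see Shorack and Wellner, 1986, Chapter 25). What we add to these is the enlarged cube in place of the martingale, the explicit $\lambda$ in place of the saddle point, and the deduction of the weighted case from the unweighted one.

Le Boudec (2026) announces a proof of the DKWM inequality that is less technical than Reeve's. We have seen only part of its abstract. We therefore cannot compare it step by step with Lemmas C.1 and C.2, or rule out overlap with them.

### 1.3 Assumptions

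Fix a partition $\mathcal X_1,\dots,\mathcal X_L$ of the covariate space into sub-groups of positive probability, and write $\ell(x)=l$ for $x\in\mathcal X_l$. Let $n_l$ count the units in sub-group $l$, and let $n_{wl}$ count those among them with $W_i=w$. The triples $(X_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, are independent and identically distributed (iid).

**Assumption 1.1 (Consistency, no interference).** We observe $Y_i=Y_i(W_i)$.

**Assumption 1.2 (Strong conditional ignorability).** The pair $\{Y_i(0),Y_i(1)\}$ is independent of $W_i$ given $X_i$. For $w=0,1$, the function $e_w(x):=\mathrm{pr}(W_i=w\mid X_i=x)$ satisfies $b_w:=\inf_x e_w(x)>0$.

In RMP's notation, $b_1=\underline e$ and $b_0=1-\bar e$. The next assumption spells out their two designs.

**Assumption 1.3 (Design).** Each sub-group $l$ is of one of the following two types. Both descriptions are conditional on the labels $\ell(X_1),\dots,\ell(X_n)$.

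- **(R) Randomized experiment.** The treatments of its units are independent of their potential outcomes. The estimator (1) below uses $e_w=n_{wl}/n_l$.
- **(G) General case with known propensity scores.** Its units $(X_i,W_i,Y_i(0),Y_i(1))$ are iid from the population law given $\ell(X_i)=l$. The estimator (1) uses the true $e_w$.

Complete randomization satisfies (R). Every iid sample satisfies the sampling condition in (G), and also the one in (R) if $e_1$ is constant on $\mathcal X_l$.

## 2 PIBT bounds in sub-groups

### 2.1 Overview

The quantity to be bounded is
$$\theta(\delta,l):=\mathrm{pr}\{Y_i(1)-Y_i(0)>\delta\mid \ell(X_i)=l\}.$$
We index by $l$ because RMP's targets and estimators depend on $x$ only through $\ell(x)$.

### 2.2 The target bounds and their estimators

Let $F_w(y\mid l):=\mathrm{pr}\{Y_i(w)\le y\mid \ell(X_i)=l\}$, with estimator
$$\hat F_w(y\mid l):=\frac1{n_l}\sum_{i:\,\ell(X_i)=l}\frac{\mathbf 1\{W_i=w\}\,\mathbf 1\{Y_i\le y\}}{e_w(X_i)}.\tag{1}$$
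We set $\hat F_w=0$ if $n_{wl}=0$. With $G(y,\delta,l):=F_1(y+\delta/2\mid l)-F_0(y-\delta/2\mid l)$, the Makarov bounds are
$$\theta^L(\delta,l):=-\min\Big\{\inf_y G(y,\delta,l),\,0\Big\},\qquad \theta^U(\delta,l):=1-\max\Big\{\sup_y G(y,\delta,l),\,0\Big\}.$$
Replacing $F_w$ by $\hat F_w$ defines $\hat G$, $\hat\theta^L$ and $\hat\theta^U$. The estimation error in sub-group $l$ is
$$\mathcal E(l):=\sup_\delta\ \max\Big\{\big|\hat\theta^L(\delta,l)-\theta^L(\delta,l)\big|,\ \big|\hat\theta^U(\delta,l)-\theta^U(\delta,l)\big|\Big\}.$$

### 2.3 The main result

For $0<\beta<1$, define the radius
$$r_{w,\beta}(l):=\begin{cases}\left\{\dfrac{\log(2/\beta)}{2n_{wl}}\right\}^{1/2}&\text{for type (R)},\\[3mm] \dfrac1{b_w}\left\{\dfrac{1+\log(2/\beta)}{2n_l}\right\}^{1/2}&\text{for type (G)}.\end{cases}$$
It is $+\infty$ when the count in the denominator is zero.

**Proposition 2.1 (Margins of error for the PIBT bounds).** *Let Assumptions 1.1–1.3 hold, and let $0<\alpha<1$.*

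***Case 1.*** *If $X_{n+1}$ is a test point independent of the data, then with probability at least $1-\alpha$,*
$$\mathcal E(\ell(X_{n+1}))\le\sum_{w=0,1}r_{w,\alpha/2}(\ell(X_{n+1})).$$

***Case 2.*** *With probability at least $1-\alpha$,*
$$\mathcal E(l)\le\sum_{w=0,1}r_{w,\alpha/(2L)}(l)\qquad\text{for all }l=1,\dots,L.$$
*In particular, $\max_l\mathcal E(l)\le\max_l\sum_w r_{w,\alpha/(2L)}(l)$ on this event.*

**Remark 2.2 (Relation to RMP's statement).** RMP write the radius as $n_l^{-1/2}C_{w,\beta}$. For type (R), this is exactly $r_{w,\beta}(l)$. For type (G), the last display in the proof of their Lemma E.3 arrives at the radius
$$\rho_{w,\beta}(l):=\frac{2\{2\log^{1/2}(n_l+1)+\log^{1/2}(1/\beta)\}}{b_w\,n_l^{1/2}}.$$
Their statement sets $C_{w,\beta}=\rho_{w,\beta}$, which counts the factor $n_l^{-1/2}$ twice. Appendix B.1 shows that the statement is false with this misprint. Proposition 2.1 implies the corrected statement: for $n_l\ge1$,
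$$\left\{\frac{1+\log(2/\beta)}2\right\}^{1/2}\le 1+\log^{1/2}(1/\beta)\le 2\log^{1/2}(n_l+1)+\log^{1/2}(1/\beta),$$
so that $r_{w,\beta}(l)\le\rho_{w,\beta}(l)/2$.

**Remark 2.3.** By Appendix A, $\theta^L\le\theta\le\theta^U$. Widening $[\hat\theta^L,\hat\theta^U]$ on each side by the margin in Proposition 2.1 therefore gives a confidence band for PIBT that holds for all $\delta$ at once.

### 2.4 A power analysis with Proposition 2.1

The type (G) margin can be inverted in closed form. In a given sub-group, it is at most $\varepsilon$ at confidence level $1-\alpha$ once
$$n_l\ge\big(b_0^{-1}+b_1^{-1}\big)^2\,\frac{1+\log(4/\alpha)}{2\varepsilon^2}.$$
For propensity scores in $[0.4,0.6]$, a margin of $0.05$ at 90% confidence is guaranteed by 23,445 units. At that sample size, the margin based on $\rho_{w,\beta}$ is about $0.53$.

## 3 Discussion

Both designs are governed by one inequality between volumes. The weights enter only through their upper bound, so the proof also covers other bounded importance weights, such as those of off-policy evaluation. It does not exploit a small variance of the weights, as the Bernstein-type bound of Huang et al. (2021) does. It would be interesting to know whether treating the level sets separately gives an equally short proof of such a bound.

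## Appendix A. The Makarov bounds

This appendix is needed only for Remark 2.3. Work in sub-group $l$, and put $S=\{Y_i(1)\le y+\delta/2\}$ and $T=\{Y_i(0)\le y-\delta/2\}$. Then $G(y,\delta,l)=\mathrm{pr}(S)-\mathrm{pr}(T)$. The individual benefits on $T\setminus S$ and does not benefit on $S\setminus T$. Hence
$$-G(y,\delta,l)\le\theta(\delta,l)\le1-G(y,\delta,l)\qquad\text{for every }y.$$
Together with $0\le\theta\le1$, this gives $\theta^L\le\theta\le\theta^U$.

## Appendix B. More on the scope of the result

Nothing in this appendix is used to prove Proposition 2.1.

### B.1 The duplicated factor cannot be kept

Take $L=1$, iid fair-coin treatments, $Y_i(0)=Y_i(1)=0$ and $\delta=1$. Let $n$ be odd, so that the treated fraction differs from $1/2$ and RMP's general case applies. Then $\theta^U=0$ and $\hat\theta^U=1-2n^{-1}\sum_iW_i$, so $n^{1/2}(\hat\theta^U-\theta^U)$ is asymptotically standard normal. The printed margin is $O(n^{-1}\log^{1/2}n)$. Its coverage probability therefore tends to zero.

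### B.2 The optimal exponent cannot be avoided

Take $L=1$, complete randomization with $m$ treated units, and $Y_i(0)=0$. Then $\theta^L(\delta)=1-F_1(\delta)$ and $\hat\theta^L(\delta)=1-\hat F_1(\delta)$. As the number of controls tends to infinity, RMP's result yields
$$\mathrm{pr}\Big\{\sup_y|\hat F_1(y)-F_1(y)|>\varepsilon\Big\}\le4\exp(-2m\varepsilon^2).$$

### B.3 When the realized counts select the constant

RMP use the experimental constant on the event $H$ that $e_1\equiv n_{1l}/n_l$ on $\mathcal X_l$, and the general constant otherwise. For an iid sample with $e_1$ constant on $\mathcal X_l$, this event is random. The bound (7) below, and hence the result, also holds under this reading.

Condition on the labels, with $n_l\ge1$. Then $\mathrm{pr}(H)\le1/2$, because each neighbor of an integer binomial mean carries at least half the mass of the mean. The type (R) bound holds conditionally on the treatments, so failure on $H$ has probability at most $\beta/2$. For type (G) we have $\rho_{w,\beta}\ge2r_{w,\beta}\ge r_{w,\beta/2}$, so failure off $H$ also has probability at most $\beta/2$.

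## Appendix C. Proofs of the main theoretical results

### C.1 Overview

Lemma C.1 chooses the size of the enlarged cube, Lemma C.2 compares volumes, and Lemma C.3 adds weights. By right-continuity, suprema over $y$ may be restricted to rational $y$, which gives the measurability needed in the lemmas.

### C.2 Some key lemmas

**Lemma C.1 (The size of the cube).** *For each $\varepsilon>0$ there is $\lambda>0$ such that*
$$(t+\varepsilon)\log(1+\lambda/t)\ \ge\ \log(1+\lambda)+2\varepsilon^2\qquad\text{for all }t>0.\tag{2}$$

*Proof.* For $s>0$, the function $h(s):=s/(\mathrm e^s-1)$ satisfies
$$h'(s)=-\frac{(s-1)\mathrm e^s+1}{(\mathrm e^s-1)^2}<0,\qquad h''(s)=\mathrm e^s\,\frac{(s-2)\mathrm e^s+s+2}{(\mathrm e^s-1)^3}>0,$$
since the two numerators equal $\sum_{j\ge2}(j-1)s^j/j!$ and $\sum_{j\ge3}(j-2)s^j/j!$. Set
$$\lambda:=-\varepsilon/h'(4\varepsilon)>0.$$
Substitute $s=\log(1+\lambda/t)$, that is, $t=\lambda/(\mathrm e^s-1)$. The left side of (2) becomes $\lambda h(s)+\varepsilon s$. This is convex in $s$ and has zero derivative at $s=4\varepsilon$, so it is smallest there. With $\tau:=\lambda/(\mathrm e^{4\varepsilon}-1)$, we obtain
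$$(t+\varepsilon)\log(1+\lambda/t)\ge4\varepsilon\tau+4\varepsilon^2.\tag{3}$$
For $s\ge0$, the function $f(s):=\log\{1+\tau(\mathrm e^s-1)\}$ has $f(0)=0$, $f'(0)=\tau$ and $f''=f'(1-f')\le1/4$. Taylor's theorem gives
$$\log(1+\lambda)=f(4\varepsilon)\le4\varepsilon\tau+2\varepsilon^2.\tag{4}$$
Inequalities (3) and (4) give (2). ∎

**Lemma C.2 (The DKWM inequality).** *Let $Z_1,\dots,Z_m$ be iid with values in $\mathbb R\cup\{+\infty\}$, and let $F(y):=\mathrm{pr}(Z_1\le y)$. For every $\varepsilon>0$,*
$$\mathrm{pr}\Big\{\sup_{y\in\mathbb R}\Big|\frac1m\sum_{i=1}^m\mathbf 1\{Z_i\le y\}-F(y)\Big|>\varepsilon\Big\}\le2\exp(-2m\varepsilon^2).$$

*Proof.* For $u\in\mathbb R^m$, write $N(t):=\#\{i:u_i\le t\}$. We may take $Z_i=\inf\{y:F(y)\ge u_i\}$ with $u$ uniform on $(0,1)^m$, and then $\sum_i\mathbf 1\{Z_i\le y\}=N(F(y))$. By the symmetry $u_i\mapsto1-u_i$, it suffices to show that
$$B:=\{u\in[0,1]^m:\ N(t)/m-t>\varepsilon\text{ for some }t\in[0,1]\}$$
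has volume at most $\exp(-2m\varepsilon^2)$.

For integers $k$ with $m\varepsilon<k\le m$, put $t_k:=k/m-\varepsilon>0$. Let $A_k$ be the set of $u\in\mathbb R^m$ for which $k$ is the largest such integer satisfying $N(t_k)\ge k$. These sets are disjoint. They cover $B$: if $t$ witnesses $u\in B$, then $k=N(t)$ has $t_k>t\ge0$, and so $N(t_k)\ge k$.

On $A_k$ we have $N(t_k)=k$. This is clear for $k=m$, and otherwise $N(t_k)\le N(t_{k+1})\le k$. Thus
$$A_k=\{u:\ N(t_k)=k,\ \ N(t_j)<j\text{ for all }k<j\le m\}.$$
Exactly $k$ coordinates of a point of $A_k$ lie in $(-\infty,t_k]$, and they can be moved freely within that half-line without leaving $A_k$. By Fubini's theorem, for every $\lambda\ge0$,
$$\mathrm{vol}\big(A_k\cap[-\lambda,1]^m\big)=c_k\,(t_k+\lambda)^k,$$
where $c_k$ does not depend on $\lambda$. Write $p_k:=c_kt_k^k$ for this volume at $\lambda=0$. Since the sets are disjoint,
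$$\sum_k(1+\lambda/t_k)^k\,p_k\ \le\ (1+\lambda)^m.\tag{5}$$
Take $\lambda$ from Lemma C.1. As $k=m(t_k+\varepsilon)$, each factor $(1+\lambda/t_k)^k$ is at least $(1+\lambda)^m\exp(2m\varepsilon^2)$. Hence $\mathrm{vol}(B)\le\sum_kp_k\le\exp(-2m\varepsilon^2)$. ∎

**Lemma C.3 (Bounded weights).** *Let $(Y_i,V_i)$, $i=1,\dots,m$, be iid in $\mathbb R\times[0,1]$, and let*
$$D:=\sup_y\Big|\frac1m\sum_{i=1}^mV_i\mathbf 1\{Y_i\le y\}-\mathbb E\big[V_1\mathbf 1\{Y_1\le y\}\big]\Big|.$$
*Then $\mathrm{pr}\{2mD^2>1+\log(2/\beta)\}\le\beta$ for $0<\beta<1$.*

*Proof.* Define $D_v$ like $D$, with $\mathbf 1\{V_i>v\}$ in place of $V_i$. Since $V_i=\int_0^1\mathbf 1\{V_i>v\}\,dv$, we have $D\le\int_0^1D_v\,dv$. Apply Lemma C.2 with $Z_i=Y_i$ if $V_i>v$ and $Z_i=+\infty$ otherwise. It gives $\mathrm{pr}(2mD_v^2>z)\le2\mathrm e^{-z}$ for $z>0$.

Put $c:=\log(2/\beta)$ and $\phi(d):=\max(2md^2-c,0)$, which is convex and nondecreasing for $d\ge0$. By the inequalities of Markov and Jensen,
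$$\mathrm{pr}(2mD^2>1+c)\ \le\ \mathbb E\phi(D)\ \le\ \int_0^1\mathbb E\phi(D_v)\,dv\ \le\ \int_c^\infty2\mathrm e^{-z}\,dz\ =\ \beta.\qquad∎$$

### C.3 The proof of Proposition 2.1

Let $\Delta_{wl}:=\sup_y|\hat F_w(y\mid l)-F_w(y\mid l)|$. Then $|\hat G-G|\le\Delta_{0l}+\Delta_{1l}$ for all $y$ and $\delta$. Taking an infimum, taking a supremum and truncating at zero all preserve such a bound, so
$$\mathcal E(l)\le\Delta_{0l}+\Delta_{1l}.\tag{6}$$
We claim that, for every $w$, $l$ and $\beta$,
$$\mathrm{pr}\{\Delta_{wl}>r_{w,\beta}(l)\}\le\beta.\tag{7}$$
Condition on the labels. There is nothing to prove when the radius is infinite.

- **Type (R).** Condition also on the treatments in sub-group $l$. Then $\hat F_w(\cdot\mid l)$ is the empirical CDF of $n_{wl}$ iid draws from $F_w(\cdot\mid l)$, and Lemma C.2 gives (7).
- **Type (G).** Apply Lemma C.3 to the $n_l$ units of the sub-group, with $V_i:=b_w\mathbf 1\{W_i=w\}/e_w(X_i)\in[0,1]$. By Assumptions 1.1 and 1.2,
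$$\mathbb E\big[V_i\mathbf 1\{Y_i\le y\}\mid X_i\big]=b_w\,\mathrm{pr}\{Y_i(w)\le y\mid X_i\}.$$
The mean of this within the sub-group is $b_wF_w(y\mid l)$. Hence $D=b_w\Delta_{wl}$, and (7) follows.

For Case 1, condition on $X_{n+1}$, which by independence does not change the law of the data. Combine (6) with a union bound over the two events in (7) that have $l=\ell(X_{n+1})$ and $\beta=\alpha/2$. For Case 2, combine (6) with a union bound over all $2L$ events in (7), with $\beta=\alpha/(2L)$. ∎
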